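# Determining the Optimal Sequential Probability Ratio Test for Arbitrary Bernoulli Hypotheses in Polynomial Time

Claude

*Autonomous unpublished manuscript*

## Abstract

The best way to decide between two possible biases of a coin is a Sequential Probability Ratio Test (SPRT), but the classical optimality theorem does not identify its thresholds. Pabbaraju, Valiant and Verma showed how to determine them efficiently for biases $1/2\pm\varepsilon$, a uniform prior and equal error weights, and asked about the general case. We remove all three restrictions. For arbitrary rational biases, weights and sampling cost, we compute the optimal thresholds to $b$ bits in time polynomial in $b$ and the bit length of the input. The running time is thus polylogarithmic in the inverse gap between the biases, whereas backward induction takes time polynomial in it. The same bound holds for evaluating a given SPRT and for designing a test with prescribed failure probabilities. The proof compresses the recursion on the (heads, tails) lattice to a small space of piecewise polynomials, and then runs it for exponentially many steps using Euclid's algorithm.

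## 1 Introduction

A coin lands heads with probability $p$, which is one of two known numbers $p_0<p_1$. We may toss it as often as we like, and must eventually accept $H_0:p=p_0$ or $H_1:p=p_1$. Both tosses and mistakes are costly. Wald and Wolfowitz [WW48] proved that the best tradeoff is achieved by Wald's SPRT [Wal45], which tosses until the likelihood ratio leaves a fixed interval. It remains to find the interval.

Pabbaraju, Valiant and Verma [PVV25] do this for $p=1/2\pm\varepsilon$, with a uniform prior and equal weights on the two errors. They view a policy as a coloring of the (heads, tails) lattice. They show that stopping at $|h-t|=c$ is optimal whenever the cost per toss lies in an explicit interval $[l_c,u_c]$. The threshold can therefore be located by binary search, however small $\varepsilon$ is. They leave general weights, priors and biases for future work.

For general biases, the stopping lines usually have irrational slope. They cut the lattice aperiodically, the random walk overshoots them, and the gambler's ruin formulas no longer apply. One can still work through the lattice cell by cell. But for biases at distance $\varepsilon$, bounded away from $0$ and $1$, even a test with constant error involves about $\varepsilon^{-3}$ cells. This is exponential in the size of the input.

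We show that the optimal test can nevertheless be determined in polynomial time for every pair of coins.

### 1.1 Main Results

Policies may be randomized and may depend on the whole history. As in [PVV25], the *profile* of a policy consists of its failure probabilities $\delta^-,\delta^+$ and its expected numbers of tosses $H^-,H^+$, under $H_0$ and $H_1$ respectively. We consider only policies with $H^\pm<\infty$. For weights $w_0,w_1>0$, a cost $\beta>0$ and a prior probability $\pi\in(0,1)$ of $H_0$, the Bayes risk is
$$\pi(w_0\delta^-+\beta H^-)+(1-\pi)(w_1\delta^++\beta H^+).\tag{1}$$

Throughout, $0<p_0<p_1<1$ and $q_i=1-p_i$. The prior odds are $L=(1-\pi)/\pi$. After $n$ tosses with $h$ heads and $t$ tails, the odds are
$$L_n=L\Big(\frac{p_1}{p_0}\Big)^h\Big(\frac{q_1}{q_0}\Big)^t=Le^{\lambda(h-\theta n)},\qquad \lambda=\ln\frac{p_1q_0}{p_0q_1},\quad \theta=\frac1\lambda\ln\frac{q_0}{q_1}.$$
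For $0<A\le B$, the *linear policy* $\mathcal P_{A,B}$ tosses while $A<L_n<B$. It then accepts $H_0$ if $L_n\le A$, and $H_1$ otherwise.

All algorithms below are deterministic. Their inputs are rationals of total bit length $\ell$, together with a precision $b$. *Polynomial time* means $(\ell+b)^{O(1)}$ bit operations.

**Theorem 1 (Optimal Policy for Prescribed Failure Probabilities).** *Given $p_0,p_1$ and $\gamma^-,\gamma^+\in(0,1)$, one can compute in polynomial time a mixture of at most four linear policies with $\delta^-\le\gamma^-$ and $\delta^+\le\gamma^+$, whose value of $H^-+H^+$ is within $2^{-b}$ of the infimum over all policies satisfying these two constraints.*

Theorem 1 is derived from our main result, which covers every Bayes risk.

**Theorem 2 (Optimal Policy for Arbitrary Biases, Weights and Priors).** *For all $p_0,p_1,w_0,w_1,\beta$, there are thresholds $A\le B$ such that $\mathcal P_{A,B}$ minimizes (1) for every prior. For rational inputs, one can compute in polynomial time rationals $\hat A,\hat B$ with $A\le\hat A\le\hat B\le B$ such that:*

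1. *$\hat A/A$ and $B/\hat B$ are at most $1+2^{-b}$.*
2. *For every prior, the Bayes risk of $\mathcal P_{\hat A,\hat B}$ is within $2^{-b}$ of the minimum.*
3. *If $\theta$ is irrational, then for every prior, $\mathcal P_{\hat A,\hat B}$ and $\mathcal P_{A,B}$ agree on all but at most two of the cells $(h,t)$ with $h+t\le 2^b$.*

The existence of $A$ and $B$ is classical, and the algorithm is our contribution. The thresholds are specified exactly by one monotone equation (Lemma 4.2), which gives the intervals $[l_c,u_c]$ in the setting of [PVV25]. The main difficulty is to evaluate the terms of that equation.

**Theorem 3 (Profile of a Linear Policy).** *Given $p_0,p_1,A,B,L$ and a true bias $p\in[p_0,p_1]$, one can compute in polynomial time, to within $2^{-b}$, the probability that $\mathcal P_{A,B}$ accepts $H_1$ and its expected number of tosses.*

Two further results, proved in Appendix A, mark the limits of generalization. The first shows that a partition of the costs into intervals, each with its own optimal policy, does not exist for general coins.

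**Proposition 4 (No Intervals for Irrational Slopes).** *Let $\theta$ be irrational, and fix the weights and the prior. For all sufficiently small $\beta$, no policy is optimal both at cost $\beta$ and at a smaller positive cost.*

The second shows that Theorem 2 depends on the observations being simple.

**Proposition 5 (Hardness for Dice).** *Suppose the coin is replaced by a die whose number of faces is part of the input. Unless $\mathrm P=\mathrm{NP}$, the minimum Bayes risk cannot be computed to within $2^{-b}$ in polynomial time.*

## 2 Related Work

The structure of Bayes tests is due to Wald and Wolfowitz [WW48] and to Arrow, Blackwell and Girshick [ABG49]. The indifference equations at the two thresholds go back to these works. Our Step 1 is a quantitative form of the accompanying continuity argument; see also [Leh59, Section 3.12]. The work closest to ours is [PVV25], whose lattice viewpoint we adopt. We do not use its local modifications of policies.

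In continuous time, explicit solutions are known for Brownian motion [Shi78] and for Poisson processes [PS00]. For coins, Girshick [Gir46] and Pólya [Pól48] gave exact methods for rational slopes, with algebraic problems whose size grows with the denominator. General slopes are handled by recursion over the lattice, as in Aroian's direct method [Aro68] and the backward induction of Novikov, Novikov and Farkhshatov [NNF21]. These recursions take time exponential in $\ell$.

Another line of work refines Wald's approximate thresholds. It includes Lorden's asymptotically optimal tests [Lor77], corrected diffusion approximations [Sie85], and the overshoot reduction of Fischer and Ramdas [FR26]. These do not determine the optimum to arbitrary precision on a given instance. We know of no earlier polynomial-time algorithm for the problems in Theorems 1–3.

Two of our tools are adapted from other fields. Piecewise polynomials on a geometrically graded mesh come from the $hp$ finite element method [GB86]. The renormalization in Step 5 is the usual Euclidean induction for circle rotations; compare [Rau79].

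## 3 Preliminaries and Proof Overview

### 3.1 Preliminaries

Dividing (1) by $\pi$ gives
$$R_{\mathcal P}(L)=w_0\delta^-+\beta H^-+L(w_1\delta^++\beta H^+).$$
Let $J(L)$ be the infimum of this quantity over policies that toss at least once, and put
$$v(L)=\min(w_1L,w_0),\qquad V=\min(v,J).$$
As an infimum of nondecreasing affine functions, $J$ is concave and nondecreasing, and so is $V$. Also $J(L)\ge\beta(1+L)$ and $J(0)=\beta$.

The standard optimality equation [ABG49] is
$$J(L)=\beta(1+L)+\mathbb E_0V(L_1),\tag{2}$$
where $\mathbb E_0$ is expectation under $H_0$. Suppose a policy makes $N$ tosses. Let $Y=w_1L_N$ if it accepts $H_0$, and $Y=w_0$ otherwise. A change of measure gives $R_{\mathcal P}(L)=\mathbb E_0[\beta\sum_{n<N}(1+L_n)+Y]$. Since $V$ is bounded, telescoping (2) yields
$$R_{\mathcal P}(L)-V(L)=\mathbb E_0\Big[\sum_{n<N}(J-V)(L_n)+Y-V(L_N)\Big].\tag{3}$$
Thus a policy is optimal exactly when, almost surely, each of its actions attains the minimum defining $V$.

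We use one result from number theory, in the following special case.

**Theorem 6 (Baker and Wüstholz [BW93]).** *There is an effective absolute constant $c_0$ with the following property. Let $a_1,a_2,a_3$ be positive rationals with numerators and denominators at most $2^\ell$, where $\ell\ge1$. Let $n_1,n_2,n_3$ be integers of absolute value at most $T$, where $T\ge3$. Then $\sum_i n_i\ln a_i$ is either zero or at least $\exp(-c_0\ell^3\ln T)$ in absolute value.*

Finally, let $h_n$ be the number of heads in $n$ tosses of bias $p$, and let $q=1-p$. We use two inequalities:
$$\max_j\Pr[h_n=j]\le\frac1{\sqrt{npq}},\tag{4}$$
$$\Pr\Big[\max_{i\le n}|h_i-ip|\ge a\Big]\le2\exp\Big(-\frac{a^2}{2npq+2a/3}\Big).\tag{5}$$
The first follows by Fourier inversion from $|q+pe^{i\xi}|\le e^{-2pq\xi^2/\pi^2}$ on $[-\pi,\pi]$. The second is the maximal form of Bernstein's inequality [Fre75].

### 3.2 Proof Overview

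Step 1 expresses the optimal thresholds through the profiles of two policies started on the stopping lines. This reduces Theorem 2 to Theorem 3 and a binary search.

Steps 2–5 prove Theorem 3. Step 2 passes to a channel with rational slope and finite length. Both its width and its length may be exponential, and we treat them separately.

For the width, consider the expected outcome as a function on one diagonal $h+t=n$. A walk at distance $\rho$ from the stopping lines spreads over almost $\rho$ cells before it can reach them. Step 3 deduces that the function is very close to a polynomial on blocks of length proportional to $\rho$. Logarithmically many such blocks cover the diagonal. Step 4 projects the recursion onto these piecewise polynomials. Both the recursion and the projection are Euclidean contractions, so the errors only add.

For the length, we are left with an exponentially long product of at most four small matrices. Their order is dictated by a rotation of the circle. Step 5 evaluates this product with polynomially many multiplications.

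## 4 Determining the Optimal Linear Policy

### Step 1: Reducing to a single unknown

Put
$$L_*=\frac{w_0}{w_1},\qquad \beta_0=\frac{(p_1-p_0)w_0w_1}{w_0+w_1}.$$

**Claim 4.1 (Dependence on the Cost).** *If $\beta\ge\beta_0$, then $\mathcal P_{L_*,L_*}$, which never tosses, is optimal. If $\beta\le\beta_0$, the equations $J(A)=w_1A$ and $J(B)=w_0$ have unique solutions. They satisfy $A\le L_*\le B$, with equality when $\beta=\beta_0$, and $\mathcal P_{A,B}$ is optimal. If $A',B'$ are the solutions for a cost $\beta'<\beta$, then*
$$\frac{\beta-\beta'}{w_0}\le1-\frac{A'}{A}\le w_0\Big(\frac1{\beta'}-\frac1\beta\Big),\qquad \frac{\beta-\beta'}{w_1}\le1-\frac{B}{B'}\le w_1\Big(\frac1{\beta'}-\frac1\beta\Big).\tag{6}$$

*Proof.* Consider the gain $v(L)-\mathbb E_0v(L_1)$ from one toss. It vanishes at $0$, is convex on $[0,L_*]$, and is nonincreasing afterwards. At $L_*$ it equals $w_0(p_1-p_0)=\beta_0(1+L_*)$. Hence it is at most $\beta_0(1+L)$ everywhere. For $\beta\ge\beta_0$, telescoping gives $R_{\mathcal P}\ge v$ for every policy.

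For $\beta\le\beta_0$, tossing once shows that $J(L_*)\le w_0$, and equality holds at $\beta_0$. The concave function $J(L)-w_1L$ is positive near $0$. It therefore has a unique zero $A\le L_*$, and is positive before $A$ and negative after it. Exchanging the hypotheses replaces $J(L)$ by $LJ(1/L)$. So $J-w_0$ has a unique zero $B\ge L_*$, and is negative before $B$ and positive after it. Optimality of $\mathcal P_{A,B}$ follows from (3).

Let $J'$ correspond to $\beta'$. Comparing risks policy by policy gives
$$J'+(\beta-\beta')\le J\le(\beta/\beta')J'.$$
The first inequality implies $A'<A$, and then
$$w_1A'=J'(A')\le J'(A)\le w_1A-(\beta-\beta').$$
The second, together with concavity of $J$ on $[0,A]$, implies
$$\beta(1-A'/A)+w_1A'\le J(A')\le(\beta/\beta')w_1A'.$$
Since $w_1A'\le w_1A\le w_0$, these give the bounds for $A$ in (6). Exchanging the hypotheses gives those for $B$. ∎

We now use the ratio $r=B/A$ as the parameter. For $r>1$, consider two experiments. Each makes one compulsory toss and then continues while the odds lie in $(1,r)$.

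- The first starts at odds $1$. Under $H_i$, let $U_i$ be its probability of ending at odds at least $r$, and $S_i$ its expected number of tosses.
- The second starts at odds $r$. Under $H_i$, let $D_i$ be its probability of ending at odds at most $1$, and $S_i'$ its expected number of tosses.

**Lemma 4.2 (The Threshold Equation).** *For each $r>1$, the equation*
$$\frac{aw_1U_1-w_0U_0}{S_0+aS_1}=\frac{w_0D_0-arw_1D_1}{S_0'+arS_1'}\tag{7}$$
*has a unique positive solution $a(r)$. Let $C(r)$ be the common value of its two sides. Then $C$ is a continuous decreasing bijection from $(1,\infty)$ onto $(0,\beta_0)$, and the optimal thresholds at cost $C(r)$ are $A=a(r)$ and $B=ra(r)$.*

*Proof.* Clearing denominators gives a quadratic $\kappa_2a^2+\kappa_1a-\kappa_0=0$, where
$$\kappa_2=rw_1(U_1S_1'+D_1S_1),\qquad\kappa_0=w_0(U_0S_0'+D_0S_0).$$
Under $H_1$ the inverse odds form a positive martingale. After an initial head, the first experiment therefore returns to odds at most $1$ with probability at most $p_0/p_1$. Thus $U_1\ge p_1-p_0$, and symmetrically $D_0\ge p_1-p_0$. It follows that
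$$\kappa_2\ge w_1(p_1-p_0),\qquad\kappa_0\ge w_0(p_1-p_0),\tag{8}$$
so there is exactly one positive root.

By (6), $B/A$ is continuous and strictly decreasing in $\beta$. It equals $1$ at $\beta_0$. As $\beta\to0$, tests with a large fixed sample show that $J\to0$ pointwise, so $B/A\to\infty$. Each $r>1$ thus arises from exactly one cost $\beta\in(0,\beta_0)$.

At this cost, $J$ is attained by tossing once and then following $\mathcal P_{A,B}$. The equations defining $A$ and $B$ become
$$w_1A=w_0U_0+\beta S_0+A\big(w_1(1-U_1)+\beta S_1\big),$$
$$w_0=w_0(1-D_0)+\beta S_0'+rA\big(w_1D_1+\beta S_1'\big).$$
They say that both sides of (7) equal $\beta$ at $a=A$. ∎

**Remark (The Symmetric Case).** Take $p_0=1/2-\varepsilon$, $p_1=1/2+\varepsilon$, $w_0=w_1=1$, $\alpha=p_1/p_0$ and $r=\alpha^{2c}$. Symmetry gives $a(r)=\alpha^{-c}$. The gambler's ruin formula gives $U_1=\alpha^{2c}U_0=2\varepsilon/(1-\alpha^{-2c})$. Wald's identity gives $2\varepsilon S_1=2cU_1-p_0$ and $2\varepsilon S_0=p_1-2cU_0$. Hence
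$$C(\alpha^{2c})=\frac{2\varepsilon\alpha^c(\alpha-1)}{(\alpha^{c+1}-1)(\alpha^c+1)+2c\alpha^c(\alpha-1)},\qquad\beta_0=\varepsilon.$$
These are the endpoints $l_c=u_{c+1}$ and $u_1$ of [PVV25].

### Step 2: Truncating to a rational channel

We turn to Theorem 3, and may assume $A<L<B$. Set
$$x=\frac{\ln(L/A)}\lambda,\qquad W=\frac{\ln(B/A)}\lambda,\qquad X_n=x+h_n-\theta n.$$
The policy stops when $X_n$ leaves $(0,W)$. We have $p_1-p_0\le\lambda=O(\ell)$, so $W\le2^{O(\ell)}$. Also $p_0<\theta<p_1$, because the log odds drift down under $H_0$ and up under $H_1$.

**Claim 4.3 (Rational Channel).** *One can compute in polynomial time an integer $T$ and rationals $x',\theta',W'$ with the following properties.*

1. *Ignoring everything after toss $T$ changes the two quantities in Theorem 3 by at most $2^{-b-1}$.*
2. *For $n\le T$, the walk $X_n'=x'+h_n-\theta'n$ satisfies $X_n'<0$ exactly when $X_n\le0$, and $X_n'\ge W'$ exactly when $X_n\ge W$.*
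3. *$\theta'\in[p_0,p_1]$ and $W'\min\big(1,|p-\theta'|/(pq)\big)\le2\ln(B/A)$.*

*Proof.* Choose an integer $m_0>W$ with $m_0\le2^{O(\ell)}$, and let $\tau=\lceil4m_0^2/(pq)\rceil$. Each diagonal has at most $m_0$ cells in the channel. By (4), a walk from any cell survives $\tau$ more tosses with probability at most $1/2$. Hence
$$\Pr[N>j\tau]\le2^{-j},\qquad \mathbb E(N-j\tau)^+\le2\tau2^{-j}.$$
Taking $T=j\tau$ with a suitable $j=O(\ell+b)$ proves the first part.

Both $\lambda X_n$ and $\lambda(W-X_n)$ are integer combinations of three logarithms of rationals. Theorem 6 supplies a computable $\zeta=2^{-\mathrm{poly}(\ell,b)}$ such that, for $n\le T$, each of $X_n$ and $W-X_n$ is zero or at least $\zeta$ in absolute value. Choose rationals with $\theta'\in[p_0,p_1]$ and
$$|\theta'-\theta|\le\frac{\zeta}{10T},\qquad\Big|x'-x+\frac\zeta2\Big|\le\frac\zeta{10},\qquad|W'-W+\zeta|\le\frac\zeta{10}.$$
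Then $X_n-X_n'\in[0.3\zeta,0.7\zeta]$ and $W-W'\in[0.9\zeta,1.1\zeta]$. This proves the second part.

Finally, $|p-\theta'|/(pq)\le(p_1-p_0)/(p_0q_1)=e^\lambda-1$, and $\min(1,e^\lambda-1)\le2\lambda$. Since $W'\le W$, the third part follows. ∎

Until Theorem 3 is proved, we drop the primes. The channel is now $[0,W)$, and $x,\theta,W$ are rational. Write
$$\mu=\frac{|p-\theta|}{pq},\qquad m=\lceil W\rceil,\qquad I=\{0,\dots,m-1\}.$$

We treat the two quantities together as expected rewards. In the case $\chi=1$, each toss earns $1$. In the case $\chi=0$, leaving the channel through the top earns $1$. Let $F_n(z)$ be the expected reward earned from position $z$ at time $n$, up to the exit or time $T$, whichever comes first. Set $F_n=0$ outside the channel. Then $F_T=0$ and $0\le F_n\le T$. Our goal is to compute $F_0(x)$.

Let $y_n=\{x-\theta n\}$, where braces denote the fractional part. The values on the $n$th diagonal form a vector $f_n\in\mathbb R^I$, given by $f_n(j)=F_n(y_n+j)$.

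### Step 3: Approximating by piecewise polynomials

Define the *depth* of $j\in I$ as $\min(j,m-2-j)$. For each $i\ge0$, the points with depth in $[2^i,2^{i+1})$ can be split into two intervals of at most $2^i$ points. Cut each into at most $100$ *blocks* of at most $\lceil2^i/100\rceil$ consecutive points. The remaining points, of which there are at most three, form singleton blocks.

There are $O(\log 2m)$ blocks. A block of minimum depth $\rho\ge1$ has diameter at most $\rho/100$.

Let $\mathcal F_k\subseteq\mathbb R^I$ consist of the vectors that agree on each block with a polynomial of degree less than $k$. Its dimension is $O(k\log2m)$.

**Lemma 4.4 (Smoothness on a Diagonal).** *Let $k\ge\max(1,W\min(1,\mu))$ be an integer. Every $f_n$ is within $2T2^{-k}$ of $\mathcal F_k$ in the maximum norm.*

*Proof.* Fix a block. If it has at most $k$ points, interpolation is exact. Otherwise its minimum depth satisfies $100k\le\rho<W$. In particular $k<W$, so the hypothesis gives $\mu W\le k$. For each $j$ in the block, $y_n+j$ is at distance at least $\rho$ from both ends of the channel.

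Set
$$s=\Big\lfloor\frac{\rho^2}{32k^2pq}\Big\rfloor,\qquad\nu=ks.$$
Then $spq\ge\rho^2/(64k^2)$ and $\nu pq\le\rho^2/(32k)$.

*Removing the boundary.* In $\nu$ tosses, the drift moves the walk by at most $\mu\nu pq\le\rho/32$. To exit within this time, the centered walk must therefore deviate by at least $\rho/2$. By (5), this has probability at most
$$2\exp\Big(-\frac{\rho^2/4}{\rho^2/(16k)+\rho/3}\Big)\le2e^{-2k}\le2^{-k}.$$
Let $\nu'=\min(\nu,T-n)$, and define, for all integers $j$,
$$\phi(j)=\chi\nu'+\mathbb E\,F_{n+\nu'}(y_n+j+h_{\nu'}-\theta\nu').$$
If the walk stays in the channel for $\nu'$ tosses, its conditional expected reward is $\chi\nu'$ plus the value of $F_{n+\nu'}$ at its new position. In all cases, both of these quantities lie in $[0,T]$. Hence, on the block,
$$|f_n(j)-\phi(j)|\le T2^{-k}.\tag{9}$$

*Approximating $\phi$.* If $\nu'<\nu$, then $\phi$ is constant because $F_T=0$, and we are done. Otherwise $\phi-\chi\nu=\mathcal A^k\psi$, where $\psi(j)=F_{n+\nu}(y_n+j-\theta\nu)$ and $\mathcal A$ is the averaging operator $(\mathcal A\psi)(j)=\mathbb E\,\psi(j+h_s)$.

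Let $\Delta$ be the forward difference, which commutes with $\mathcal A$. The binomial distribution is unimodal, so (4) gives
$$\|\Delta\mathcal A\|_{\infty\to\infty}\le\sum_i\big|\Pr[h_s=i]-\Pr[h_s=i-1]\big|\le\frac2{\sqrt{spq}}\le\frac{16k}\rho.$$
Therefore $\|\Delta^k\phi\|_\infty\le T(16k/\rho)^k$.

Let $j_0$ be the first point of the block. For $0\le i\le\rho/100$, Newton's formula with remainder gives
$$\Big|\phi(j_0+i)-\sum_{d<k}\binom id\Delta^d\phi(j_0)\Big|\le\binom ik\|\Delta^k\phi\|_\infty\le T\Big(\frac{16ei}{\rho}\Big)^k\le T2^{-k}.$$
The sum is a polynomial in $i$ of degree less than $k$. Combining this with (9) finishes the proof. ∎

### Step 4: Compressing the recursion

Let $\sigma(y)=\mathbf 1\{y<\theta\}$, so that $y_{n+1}=y_n-\theta+\sigma(y_n)$. Conditioning on one toss gives, for $n<T$,
$$f_n=M(y_n)f_{n+1}+g(y_n).\tag{10}$$
Here, with vectors extended by zero outside $I$,
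$$(M(y)f)(j)=\mathbf 1\{y+j<W\}\,\big[p\,f(j+1-\sigma(y))+q\,f(j-\sigma(y))\big],$$
$$g(y)(j)=\begin{cases}\mathbf 1\{y+j<W\}&\text{if }\chi=1,\\ p\,\mathbf 1\{W-1+\theta\le y+j<W\}&\text{if }\chi=0.\end{cases}$$

The operator $M(y)$ is a convex combination of two shifts, followed by setting some coordinates to zero. Thus $\|M(y)\|_2\le1$. Moreover, the points $\theta$, $\{W\}$ and $\{W+\theta\}$ cut $[0,1)$ into at most four half-open intervals, and the pair $(M(y),g(y))$ is constant on each.

Let $\Pi$ be the orthogonal projection onto $\mathcal F_k$. Define
$$\hat f_T=0,\qquad\hat f_n=\Pi\big(M(y_n)\hat f_{n+1}+g(y_n)\big).$$

**Lemma 4.5 (Errors Only Add).** *For $k$ as in Lemma 4.4, we have $\|f_0-\hat f_0\|_2\le2T^2\sqrt m\,2^{-k}$.*

*Proof.* By (10),
$$f_n-\hat f_n=(f_n-\Pi f_n)+\Pi M(y_n)(f_{n+1}-\hat f_{n+1}).$$
The first term has norm at most $2T\sqrt m\,2^{-k}$ by Lemma 4.4. The second has norm at most $\|f_{n+1}-\hat f_{n+1}\|_2$. Sum over $n<T$. ∎

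In an orthonormal basis of $\mathcal F_k$, the compressed recursion reads
$$\begin{pmatrix}\hat f_0\\1\end{pmatrix}=\mathbf M(y_0)\mathbf M(y_1)\cdots\mathbf M(y_{T-1})\begin{pmatrix}0\\1\end{pmatrix},\qquad\mathbf M(y)=\begin{pmatrix}\Pi M(y)|_{\mathcal F_k}&\Pi g(y)\\0&1\end{pmatrix}.\tag{11}$$

These matrices can be built without writing down any vector of length $m$. On each block $K$, start from the monomials of degree less than $\min(k,|K|)$. For two such vectors $e,e'$, each of $\langle e,e'\rangle$, $\langle e,M(y)e'\rangle$ and $\langle e,g(y)\rangle$ consists of at most two sums of a polynomial over an integer interval. The power sum formulas evaluate these exactly in polynomial time.

Exact Gram–Schmidt orthogonalization then gives an orthogonal basis with rational coefficients, and normalizing it requires only square roots. So the entries of $\mathbf M(y)$, and the value of any basis vector at a given point, can be computed in time polynomial in $k$, the input length and the desired precision.

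### Step 5: Multiplying along the channel

Let $Q$ be a common denominator of $x$ and $\theta$. The integers $Qy_n$ form an arithmetic progression modulo $Q$.

**Lemma 4.6 (Products Along a Rotation).** *Let $\mathbf M$ be a square-matrix-valued function on $\{0,\dots,Q-1\}$ that is constant on each part of a given partition into $d$ intervals. For integers $0\le y,P<Q$, the ordered product*
$$\prod_{n=0}^{T-1}\mathbf M\big((y+nP)\bmod Q\big)$$
*can be formed with $\mathrm{poly}(d,\log Q,\log T)$ matrix multiplications, and this sequence of multiplications can be found in polynomial time. Every intermediate matrix is a product of at most $T+Q$ values of $\mathbf M$.*

*Proof.* After the reflection $z\mapsto Q-1-z$ if necessary, we may assume $0\le P\le Q/2$. If $P=0$, use repeated squaring.

Otherwise, cut the progression each time it wraps around. Each piece is increasing, so its product has the form $M_1^{n_1}\cdots M_d^{n_d}$, where $M_i$ is the value on the $i$th interval. The exponents are found by integer division. Such a product takes $O(d\log Q)$ multiplications. We compute the first and last pieces in this way.

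Every other piece is a full *lap*. It starts at some $z\in[0,P)$ and visits all points of $[0,Q)$ congruent to $z$ modulo $P$. Call its product $\mathbf M'(z)$. The number of its points in an interval $[c,c')$ is
$$\Big\lceil\frac{c'-z}P\Big\rceil-\Big\lceil\frac{c-z}P\Big\rceil.$$
As a function of $z$, this changes only at $c\bmod P$ and $c'\bmod P$. Hence $\mathbf M'$ is constant on each of at most $d+1$ intervals, and we compute one value for each.

The lap after the one starting at $z$ starts at $(z-Q)\bmod P$. The product of the full laps is thus an instance of the same problem, with modulus $P\le Q/2$, at most $d+1$ intervals and at most $T$ factors. The recursion has $O(\log 2Q)$ levels, which gives the stated count.

At every level, the laps for different starting points partition the points of the preceding level. By induction, a lap or part of a lap has at most $Q$ original factors. All other intermediate products have at most $T$. ∎

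### Putting everything together

**Proof of Theorem 3.** Apply Claim 4.3, which gives $W\min(1,\mu)=O(\ell)$. We can therefore choose $k=O(\ell+b)$ so that Lemma 4.4 applies and the error in Lemma 4.5 is at most $2^{-b-2}$. The matrices in (11) have polynomial dimension. By Lemma 4.6, their product takes a polynomial number $u$ of multiplications.

It remains to control rounding. The upper left blocks in (11) are contractions, and $\|g(y)\|_2\le\sqrt m$. Every exact intermediate product therefore has norm at most $Z=1+(T+Q)\sqrt m$.

Round the initial matrices, and the result of each multiplication, with error at most $\eta$ in operator norm. If two factors have errors at most $\xi\le1$, their rounded product has error at most $(2Z+1)\xi+\eta$. The final error is thus at most $(2Z+2)^u\eta$, provided this is at most $1$. Polynomially many bits consequently suffice to evaluate $\hat f_0(\lfloor x\rfloor)$ to within $2^{-b-2}$. Since $f_0(\lfloor x\rfloor)=F_0(x)$, the total error is at most $2^{-b}$. ∎

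**Proof of Theorem 2.** Claim 4.1 gives the optimal thresholds and settles the case $\beta\ge\beta_0$. Assume $\beta<\beta_0$. Rescale the weights and the cost so that $w_0,w_1\le1$, increasing $b$ by $O(\ell)$ to compensate.

Let $r\in(1,\beta^{-2}]$ be rational. After conditioning on the first toss, Theorem 3 computes the eight numbers in (7) to any polynomial precision. The coefficients of the quadratic are at most $2^{O(\ell)}$ in absolute value, and $\kappa_0,\kappa_2\ge2^{-O(\ell)}$ by (8). The quadratic formula thus gives $a(r)$ to any polynomial precision. The same holds for $C(r)$, since the denominators in (7) are at least $1$.

From $J(L)\ge\beta(1+L)$ we get $A\ge\beta$ and $B\le1/\beta$. Hence $C(\beta^{-2})\le\beta<C(1)$, where we set $C(1)=\beta_0$ and $a(1)=L_*$. Fix $\eta\le\beta/4$, and bisect $[1,\beta^{-2}]$ using estimates of $C$ with error at most $\eta$. This yields $r_1<r_2\le r_1+\eta$ with
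$$C(r_1)\ge\beta-\eta,\qquad C(r_2)\le\beta+\eta.$$
By (6), and because the upper threshold $ra(r)$ increases with $r$,
$$C(r_1)-C(r_2)\le1-\frac{a(r_2)}{a(r_1)}\le1-\frac{r_1}{r_2}\le\eta.$$
So $|C(r_2)-\beta|\le2\eta$. By (6) again, $a(r_2)$ and $r_2a(r_2)$ approximate $A$ and $B$ with relative error $O(\eta/\beta^2)$.

Round these estimates inward by their error bounds, without crossing $L_*$. This gives rationals with
$$A\le\hat A\le L_*\le\hat B\le B.$$
Taking $\eta=2^{-\mathrm{poly}(\ell,b)}$ proves part 1.

The policy $\mathcal P_{\hat A,\hat B}$ tosses only where $J=V$, and its terminal loss is $v(L_N)$. By (3), its excess risk is $\mathbb E_0(v-V)(L_N)$. The integrand vanishes unless $L_N$ lies in $[A,\hat A]$ or $[\hat B,B]$. On the first interval, monotonicity of $V$ bounds it by $w_1(\hat A-A)\le1-A/\hat A$. On the second, concavity and $V(0)=0$ bound it by $1-\hat B/B$. This proves part 2.

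The two policies differ only at odds in these two intervals. If $\theta$ is irrational, distinct cells have distinct odds. By Theorem 6, the log odds of distinct cells with $h+t\le2^b$ differ by at least $\exp(-O(\ell^3b))$, whatever the prior. Decreasing $\eta$ accordingly leaves at most one such cell in each interval. This proves part 3. ∎

**Proof of Theorem 1.** We first show how to impose one constraint. Let $\mathcal K$ be a class of policies closed under mixing. Let $F\ge0$ and $G\in[0,1]$ be linear functions of the profile. Suppose that some policy in $\mathcal K$ has $G\le\gamma/2$ and $F\le\bar F$. Suppose also that a routine minimizes $F+wG$ over $\mathcal K$ to within $\eta\le\gamma/4$, for any rational $w>0$, and supplies an estimate $\hat G\in[G,G+\eta]$ for its output. Write $F^*=\inf\{F:\mathcal P\in\mathcal K,\ G\le\gamma\}$.

At $\bar w=4(\bar F+1)/\gamma$, the output has $G\le3\gamma/4$, and so $\hat G\le\gamma$. If the output at $w=\eta$ also has $\hat G\le\gamma$, we return it, since it has $F\le F^*+2\eta$.

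Otherwise, bisection finds $w'<w''\le w'+\eta$ whose outputs have $\hat G>\gamma$ and $\hat G\le\gamma$ respectively. Both outputs minimize $F+w''G$ to within $2\eta$. Mix them so that their estimates average to $\gamma$. The mixture has $\gamma-\eta\le G\le\gamma$ and
$$F+w''G\le F^*+w''\gamma+2\eta.$$
Hence $F\le F^*+(\bar w+2)\eta$.

We apply this construction twice, starting from Theorems 2 and 3 with $L=\beta=1$.

1. Let $\mathcal K$ contain all policies, and take $F=H^-+H^++w_1\delta^+$, $G=\delta^-$ and $\gamma=\gamma^-$. This gives a routine minimizing $H^-+H^++w_1\delta^+$ subject to $\delta^-\le\gamma^-$.
2. Use that routine with $\mathcal K=\{\delta^-\le\gamma^-\}$, $F=H^-+H^+$, $G=\delta^+$ and $\gamma=\gamma^+$.

By Hoeffding's inequality, a fixed sample of $\lceil2(p_1-p_0)^{-2}\ln(2/\min(\gamma^-,\gamma^+))\rceil$ tosses achieves $\delta^\pm\le\gamma^\pm/2$. So $\bar F\le2^{O(\ell)}$ in both applications, and polynomially many calls at polynomial precision suffice. The output mixes at most four linear policies. ∎

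## 5 Generalizations and Future Work

We have extended the efficient determination of the optimal policy in [PVV25] to all biases, weights and priors. We have not optimized the polynomial, and the constant in Theorem 6 is large.

The thresholds are computed to any requested precision, but we do not decide whether a given cell lies exactly on an optimal threshold. This is the source of the two exceptional cells in Theorem 2. A suitable lower bound on the nonzero distances from the thresholds to the cells would remove them.

Proposition 5 uses dice with many faces, so three faces is the next case to consider. There each diagonal of the lattice has a long aperiodic boundary, and Step 3 no longer gives a space of small dimension. Composite hypotheses, also raised in [PVV25], pose a different difficulty: their optimal boundaries can be curved, and then Step 5 does not apply.

## Appendix A: Proofs of Propositions 4 and 5

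**Proof of Proposition 4.** For small $\beta$ we have $A<L<B$ and $B/A>e^\lambda$. Let $A'<A$ and $B'>B$ be the thresholds at a cost $\beta'<\beta$. Choose $B''\in(B,B')$. The window $[e^{-\lambda}B'',B'')$ lies inside $(A',B')$.

A head adds $\lambda(1-\theta)<\lambda$ to the log odds, so a possibly empty run of heads takes $L$ into the window. From each point of the window, exactly one of the two outcomes stays in it. On the logarithmic scale, following that outcome is an irrational rotation. Its orbit is dense, so it eventually enters $(B,B'')$.

We have found a finite sequence of outcomes that stays in $(A',B')$ and ends above $B$. By (3), a policy optimal at $\beta'$ must continue throughout this sequence and toss again at its end. A policy optimal at $\beta$ cannot toss there. ∎

**Proof of Proposition 5.** We reduce from Exact Cover [Kar72], with $m$ nonempty subsets of an $n$-element set. Label the elements with the first $n$ primes. Let $r_i\ge2$ be the product of the labels in the $i$th subset, and let $\Gamma$ be the product of all labels. Since $\Gamma$ is squarefree, an exact cover exists if and only if $\Gamma$ is a product of numbers $r_i$, with repetition allowed.

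Give face $i\in\{1,\dots,m\}$ probability $1/m$ under $H_1$ and $1/(mr_i)$ under $H_0$. One further face has probability $0$ under $H_1$ and the remaining probability $\omega\ge1/2$ under $H_0$. Take $w_0=w_1=1$ and $\beta=\omega/(2\Gamma+1)$. Equations (2) and (3) hold as before.

Odds that start at $L\ge2\Gamma$ either remain at least $2\Gamma$ or drop to $0$. At all these odds, the gain in $v$ from one roll is at most its cost $\beta(1+L)$. So $V=1$ on $[2\Gamma,\infty)$. For $1\le L\le2\Gamma$ we have $J(L)\le\beta(1+L)+1-\omega\le1$, and therefore
$$V(L)=\beta(1+L)+\sum_{i=1}^m\frac{V(r_iL)}{mr_i}.$$

It follows that $V$ is piecewise linear on $[1,\infty)$. Let $d(L)$ be the drop in its slope at $L$. Then $d(2\Gamma)=\beta$, $d$ vanishes beyond $2\Gamma$, and
$$d(L)=\frac1m\sum_i d(r_iL)\qquad\text{for }1<L<2\Gamma.$$
Thus $d(2)\ge\beta m^{-n}$ if an exact cover exists, and $d(2)=0$ otherwise.

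Every other corner in $(1,\infty)$ has the form $2\Gamma/j$ for an integer $j\ne\Gamma$, and is at distance at least $1/\Gamma$ from $2$. Hence
$$2V(2)-V(2-1/\Gamma)-V(2+1/\Gamma)=d(2)/\Gamma.$$
The minimum Bayes risk is $V(L)/(1+L)$. Three evaluations of it, to polynomially many bits, therefore decide Exact Cover. ∎
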